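# t-SNE Minimizers with Kurdyka–Łojasiewicz Exponent $1-O(n^{-2})$ and Lower Bounds for DCA-Like and its Accelerated Version

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence rates proved for DCA-Like and Accelerated DCA-Like on t-SNE depend on the Kurdyka–Łojasiewicz (KL) exponent of the objective. We show that this exponent can be $1-O(n^{-2})$ for $n$ data points. For every perplexity $\Pi\ge 11$, every large even $n$ and every integer $2\le m\le 2\lfloor n/56\rfloor^2$, we construct $n$ points in $\mathbb R^{n-1}$ whose planar t-SNE objective has a unique global minimizer up to congruence, with KL exponent exactly $1-\frac1{2m}$. On these data, from an open set of starting points near the minimizer, the errors of DCA-Like have exact order $k^{-1/(2m-2)}$ in the embedding and $k^{-m/(m-1)}$ in the objective. The published upper bounds are therefore attained on t-SNE itself. From suitable starting points within $3\varepsilon$ of the minimizers, the accelerated version needs $\Omega(\varepsilon^{-2(m-1)/3})$ iterations to come within $\varepsilon$ of them.

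## 1. Introduction

This paper concerns the planar t-SNE problem (van der Maaten & Hinton, 2008)

$$
\min_{x\in(\mathbb R^2)^n}\Big\{F(x)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}(x)}\Big\},\qquad q_{ij}=\frac{K_{ij}}{Z},\tag{1}
$$

where $K_{ij}=(1+|x_i-x_j|^2)^{-1}$, $Z=\sum_{i\ne j}K_{ij}$, and the affinities $p_{ij}$ are computed from the data.

Le Thi, Le, Phan and Tran (2018) solve (1) by two variants of the DC algorithm, DCA-Like and Accelerated DCA-Like (ADCA-Like). They identify the majorization-minimization method of Yang et al. (2015) as an instance of the first. Their Theorem 2 shows that a bounded DCA-Like sequence converges linearly if the KL exponent $\theta$ is at most $1/2$. For $\theta\in(1/2,1)$ it gives

$$
\|x^k-x^\infty\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big),\qquad F(x^k)-F(x^\infty)=O\big(k^{-\frac1{2\theta-1}}\big).\tag{2}
$$

The value of $\theta$ for t-SNE is left undetermined. One could hope for a bound on $\theta$ independent of the data, at least at global minimizers, which would make (2) explicit. To our knowledge, earlier work does not decide this.

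- Rates of the form (2) go back to Attouch & Bolte (2009). Explicit exponents are known for several learning models. The exponent is $1/2$ for least squares with the SCAD or MCP penalty (Li & Pong, 2018), and at nonzero local minimizers of $\ell_p$-regularized least squares (Li, Meng & Yang, 2023).

- General polynomials can have exponents close to one (Kollár, 1999). Such examples use freely chosen coefficients. In (1), all pairs repel through a fixed kernel, and the data enter only through positive, calibrated affinities.

- For t-SNE, Jeong & Wu (2024) give conditions under which the gradient flow is bounded, and Weinkove (2024) shows that it can be unbounded. Haridas & Murray (2026) study the abundance of critical points. Our question is how flat the objective can be at a finite global minimizer.

*Paper's contribution.* We prove that no data-independent bound $\theta\le\theta_0<1$ exists. At any fixed perplexity $\Pi\ge11$ and for large even $n$, every exponent $1-\frac1{2m}$ with $2\le m\le2\lfloor n/56\rfloor^2$ occurs at a global minimizer that is unique up to congruence.

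We then show that DCA-Like attains both rates in (2) on these data, for all values of its parameters, from an open set of starting points near the minimizer. We also give a finite-horizon lower bound for ADCA-Like.

The embedding consists of two distant clusters, each close to a regular polygon. Each cluster can rotate almost freely. The $n^2/4$ affinities between the clusters allow us to prescribe $\Theta(n^2)$ Fourier coefficients of the energy as a function of the two angles. We use them to create a flat minimum and to cancel the error terms exactly, up to the required order.

Section 2 recalls the model and the algorithms. Section 3 constructs the data. Sections 4 and 5 treat the two algorithms, and Section 6 concludes. All proofs are in the supplement that follows.

## 2. Overview of t-SNE and DCA-Like

Given data $a_1,\dots,a_n$ and a perplexity $\Pi$, t-SNE sets

$$
p_{j|i}=\frac{\exp(-\|a_i-a_j\|^2/2\sigma_i^2)}{\sum_{l\ne i}\exp(-\|a_i-a_l\|^2/2\sigma_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},
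$$

where $\sigma_i$ is chosen so that $p_{\cdot|i}$ has entropy $\log\Pi$. We identify $\mathbb R^2$ with $\mathbb C$. We write $\mathcal M$ for the set of global minimizers of $F$ and $F^*$ for its minimum value. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

The *KL exponent* of $F$ at $x^*\in\mathcal M$ is the least $\theta$ such that $\|\nabla F\|\ge c(F-F^*)^\theta$ near $x^*$ for some $c>0$. Le Thi et al. use the exponent of the lifted function

$$
\widehat F(x,z)=f(x)+\sum_{i\ne j}p_{ij}\log(1+z_{ij}),\qquad z_{ij}\ge|x_i-x_j|^2,
$$

where $f=\log Z+\sum p_{ij}\log p_{ij}$. It is defined in the same way, with $\operatorname{dist}(0,\partial\widehat F)$ in place of $\|\nabla F\|$.

Define the symmetric matrix $A(v)$ by $\langle A(v)e,e\rangle=2\sum_{i\ne j}p_{ij}K_{ij}(v)|e_i-e_j|^2$, so that $0\preceq A(v)\preceq4I$. For (1), the two algorithms take the following form.

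**Algorithm 1** (DCA-Like and ADCA-Like). Choose $x^0$, $\mu_{\min}>0$, $\eta>1$ and $0<\delta<1$. For $k=0,1,\dots$:

1. DCA-Like takes $v^k=x^k$. ADCA-Like takes $v^k=x^k+\beta_k(x^k-x^{k-1})$ if $k\ge1$ and this point does not increase $F$, and $v^k=x^k$ otherwise. Here $\beta_k\in[0,1]$ is Nesterov's coefficient.
2. Set $\mu_k=\max\{\mu_{\min},\delta\mu_{k-1}\}$, or $\mu_k=\mu_{\min}$ if $k=0$.
3. Compute $e^k=-(\mu_kI+A(v^k))^{-1}\nabla F(v^k)$ and $x^{k+1}=v^k+e^k$.
4. While $F(x^{k+1})>F(v^k)-\frac12\langle(\mu_kI+A(v^k))e^k,e^k\rangle$, multiply $\mu_k$ by $\eta$ and repeat Step 3.

The gradient of $f$ is $L$-Lipschitz for some $L$, because each $\log K_{ij}$ has bounded first and second derivatives. The loop stops once $\mu_k\ge L$, so $\mu_{\min}\le\mu_k\le\max\{\mu_{\min},\eta L\}$. We need only the consequences

$$
F(x^k)-F(x^{k+1})\ge\frac{\mu_{\min}}2\|e^k\|^2,\qquad \|e^k\|\asymp\|\nabla F(v^k)\|.\tag{3}
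$$

## 3. Degenerate minimizers of t-SNE

**Theorem 1.** *Let $\Pi\ge11$. There is $n_0(\Pi)$ such that, for every even $n\ge n_0$ and every integer $m$ with $2\le m\le2\lfloor n/56\rfloor^2$, there are $n$ points in $\mathbb R^{n-1}$ whose objective (1) at perplexity $\Pi$ has the following properties.*

*(i) The set $\mathcal M$ consists of the congruent copies of a single configuration $x^*$.*

*(ii) There are analytic coordinates $(t,y,\xi)\in\mathbb R\times\mathbb R^{2n-4}\times\mathbb R^3$ centered at $x^*$ in which*

$$
F=F^*+t^{2m}+\|y\|^2.\tag{4}
$$

*(iii) The KL exponents of $F$ and $\widehat F$ at this minimizer both equal $1-\frac1{2m}$.*

The three coordinates $\xi$ describe rigid motions. The degenerate coordinate $t$ changes the shape of the embedding.

### 3.1. Construction of the affinities

Let $n=2N$ and $\omega=e^{2\pi\mathrm i/N}$. Split the embedding into clusters $(x_i)$ and $(x'_j)$, each indexed by $\mathbb Z_N$. For a radius $\rho>0$ and a large separation $R$, put

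$$
u^\circ_i=\rho\,\omega^i,\qquad w^\circ_{ij}=(1+|u^\circ_i-u^\circ_j|^2)^{-1},\qquad\tau=R^{-2}.
$$

We take $p=w/W$, where $W$ is the sum of the weights $w$ over ordered pairs and

$$
w=\begin{cases}w^\circ_{ij}+\tau\Gamma_{ij}&\text{for distinct points $i,j$ of one cluster},\\ \tau(1+b_{ij})&\text{for the pair }\{x_i,x'_j\}.\end{cases}\tag{5}
$$

The matrix $b$ has zero row and column sums. The correction $\Gamma$ consists of one symmetric matrix for each cluster, with zero diagonal and zero row sums.

**Proposition 1.** *Let $\Pi\ge11$ and let $N$ be large enough. There is a compact interval $I\subset(0,\infty)$ with the following property. For all large $R$, one can choose $\rho\in I$ and a continuous map $b\mapsto\Gamma=O(\|b\|^2)$ so that, for all small $b$, (5) gives the t-SNE affinities at perplexity $\Pi$ of $n$ points in $\mathbb R^{n-1}$. The bounds are uniform in $R$.*

From now on, $\rho$ and $\Gamma$ are chosen in this way.

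### 3.2. Reduction to two angles

Consider the configurations

$$
x_i=Rr+e^{\mathrm i\phi_1}u_i,\qquad x'_j=-e^{\mathrm i\phi_2}u'_{sj},\tag{6}
$$

where $r>0$, $\phi=(\phi_1,\phi_2)\in\mathbb T^2$, and $s=\pm1$ is the orientation of the second cluster. The shapes $u,u'$ lie in the real vector space

$$
\Big\{u\in\mathbb C^N:\ \sum_iu_i=0,\ \operatorname{Im}\sum_i\omega^{-i}u_i=0\Big\}.
$$

Write $|\alpha|=\alpha_1+\alpha_2$. Let $\mathcal T_D$ be the space of trigonometric polynomials

$$
T(\phi)=2\operatorname{Re}\sum_{\alpha_1,\alpha_2\ge1,\ |\alpha|\le D}\widehat T_\alpha\,e^{\mathrm i\alpha\cdot\phi}.
$$

To $T\in\mathcal T_D$ we associate the matrix

$$
b_{ij}=2\operatorname{Re}\sum_\alpha\frac{\widehat T_\alpha}{\nu_\alpha}R^{|\alpha|-2D-1}\omega^{-\alpha_1i-\alpha_2j},\qquad
\nu_\alpha=2N^2\rho^{|\alpha|}\frac{(-1)^{|\alpha|-1}}{|\alpha|}\binom{|\alpha|}{\alpha_1}.\tag{7}
$$

**Proposition 2.** *In the setting of Proposition 1, let $N\ge2D+2$ and let $T$ range over a bounded subset of $\mathcal T_D$. There is a ball $\mathcal V$ around $(u^\circ,u^\circ,1)$, of radius independent of $R$, such that the following hold for all large $R$, uniformly in $T$.*

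*(i) We have $\inf F<R^{-3}$. Every $x$ with $F(x)\le R^{-3}$ is congruent to exactly one configuration (6) with $(u,u',r)\in\mathcal V$.*

*(ii) For fixed $(s,\phi)$, the function $F$ has a positive definite Hessian in $(u,u',r)$ on $\mathcal V$ and attains its minimum there.*

*(iii) This minimum equals $C_0+W^{-1}R^{-2D-3}S_s(\phi)$, where $C_0$ does not depend on $(s,\phi)$ and $S_s$ is analytic. In every norm $C^l(\mathbb T^2)$, the function $S_s$ depends continuously on $T$, and*

$$
S_{+1}=T+O(1/R),\qquad S_{-1}=O(1/R).
$$

### 3.3. Exact cancellation

An arbitrarily small error can destroy a degenerate minimum. The next result shows that the error in Proposition 2 can be absorbed by adjusting $T$. We use the coordinates $\phi_1$ and $\psi=\phi_1+\phi_2$ on $\mathbb T^2$.

**Proposition 3.** *Let $d\ge2$, $D=14d-2$, $M=4d^2$ and $2\le m\le M/2$. There are a compact set $\mathcal B\subset\mathcal T_D$ and $\varepsilon_0>0$ with the following property. Let $T\mapsto S_T$ be a continuous map from $\mathcal B$ to $C^{M+1}(\mathbb T^2)$ with $\|S_T-T\|_{C^{M+1}}\le\varepsilon_0$. Then, for some $T\in\mathcal B$, the function $S=S_T$ satisfies:*

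*(i) $S$ has a unique global minimizer, at which $\phi_1=0$, and $\min S<-\varepsilon_0$;*

*(ii) $\partial_\psi^2S>0$ at that point, and the local minimum $V(\phi_1)$ of $S$ over $\psi$ satisfies $V(\phi_1)-V(0)\sim c\phi_1^{2m}$ as $\phi_1\to0$, with $c>0$.*

**Remark 1.**

- The model behind Proposition 3 is the classical polynomial $(y-x^d)^2+y^{2d}$, of the type used by Kollár (1999). The adjustment of $T$ is a versal unfolding argument (Arnold et al., 1985).
- The proof prescribes $M-1$ independent Taylor coefficients. There are fewer than $n^2/2$ independent affinities, so this method cannot go beyond order $n^2$.

## 4. Convergence analysis of DCA-Like

**Theorem 2.** *Take the data of Theorem 1 and any parameters $\mu_{\min},\eta,\delta$. There is $c_0>0$ such that the following hold for every $x^0$ close enough to $x^*$ whose coordinates satisfy $\|y\|<c_0|t|$.*

*(i) The DCA-Like sequence converges to a point $x^\infty\in\mathcal M$.*

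*(ii) As $k\to\infty$,*

$$
\|x^k-x^\infty\|\asymp\operatorname{dist}(x^k,\mathcal M)\asymp k^{-\frac1{2m-2}},\qquad F(x^k)-F^*\asymp k^{-\frac m{m-1}}.
$$

These are the rates (2) with $\theta=1-\frac1{2m}$, so neither can be improved for t-SNE. The starting points form an open cone in the coordinates (4), and hence fill a fixed fraction of every small ball around $x^*$.

For the largest admissible $m$, the embedding converges like $k^{-\Theta(1/n^2)}$ and the objective like $k^{-1-\Theta(1/n^2)}$. In particular, there is no $a>0$ for which $\|x^k-x^\infty\|=O(k^{-a})$, or $F(x^k)-F^*=O(k^{-1-a})$, holds for all data sets and all runs that converge to a global minimizer.

## 5. Convergence analysis of Accelerated DCA-Like

**Theorem 3.** *Take the data of Theorem 1, any parameters $\mu_{\min},\eta,\delta$, and any coefficients $\beta_k\in[0,1]$. There is $c>0$ such that, for every small $\varepsilon>0$, there is a nonempty open set of starting points within $3\varepsilon$ of $\mathcal M$ from which ADCA-Like satisfies*

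$$
\operatorname{dist}(x^k,\mathcal M)>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-2(m-1)/3}.
$$

Thus, for each large even $n$, there is one data set on which the worst-case iteration count is at least $\varepsilon^{-\Omega(n^2)}$ as $\varepsilon\to0$. Unlike in Theorem 2, the starting point depends on $\varepsilon$. We do not claim that the factor $2/3$ is optimal.

## 6. Conclusions

The KL exponent of planar t-SNE can be $1-O(n^{-2})$ at a global minimizer that is unique up to congruence, with Gaussian affinities at a prescribed perplexity such as 30. The known rates of DCA-Like are attained there. Extrapolation does not remove the dependence on $n$ from the exponent of the iteration count.

These are worst-case results. The data are specially tuned, the constants depend on them, and the runs start near the minimizer. We make no claim about typical data, sparse nearest-neighbor affinities or the usual random initialization. We also leave open whether exponents closer to one than $1-c/n^2$, for every fixed $c>0$, occur for large $n$.

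## Supplement: proofs

### A. Proof of Proposition 1

*Choice of $\rho$.* Let $H_N(\rho)$ be the entropy of the normalized weights

$$
w^\circ_{0l}=(1+4\rho^2\sin^2(\pi l/N))^{-1},\qquad l\in\mathbb Z_N\setminus\{0\}.
$$

As $\rho\to0$, it tends to $\log(N-1)$. As $\rho\to\infty$, it tends to the entropy of the distribution $3/((N^2-1)\sin^2(\pi l/N))$. These probabilities are $\asymp l^{-2}$ for $0<|l|\le N/2$. By dominated convergence, their entropy tends, as $N\to\infty$, to

$$
\log\frac{\pi^2}3+\frac{12}{\pi^2}\sum_{l\ge1}\frac{\log l}{l^2}=2.33\ldots<\log11.
$$

So, for large $N$, there is $I=[\rho_1,\rho_2]$ with $H_N(\rho_1)>\log\Pi>H_N(\rho_2)$.

When $b=0$ and $\Gamma=0$, all normalized rows of $w$ have the same entropy, and it tends to $H_N(\rho)$ as $\tau\to0$. For large $R$, the intermediate value theorem gives $\rho\in I$ for which it equals $\log\Pi$.

*Choice of $\Gamma$.* Let $\ell(w)=w\log w$. Since $b$ has zero row sums,

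$$
\sum_j\ell(\tau(1+b_{ij}))=N\ell(\tau)+O(\tau\|b\|^2),
$$

and the same holds for columns. We compensate this change inside each cluster. Consider the map

$$
\gamma\mapsto\Big(\sum_{j\ne i}\gamma_{ij},\ \sum_{j\ne i}\ell(w^\circ_{ij}+\gamma_{ij})\Big)_{i\in\mathbb Z_N}
$$

on symmetric matrices with zero diagonal. We claim that its derivative at $0$ is onto. A vector $(\kappa,\lambda)$ orthogonal to its range satisfies

$$
\kappa_i+\kappa_j+(\lambda_i+\lambda_j)(1+\log w^\circ_{ij})=0\qquad(i\ne j).
$$

Put $j=i+l$ and take the discrete Fourier transform in $i$. At each frequency $h$,

$$
(1+\omega^{hl})\big(\hat\kappa_h+\hat\lambda_h(1+\log w^\circ_{0l})\big)=0.
$$

At most one $l\in\{1,2,4\}$ has $\omega^{hl}=-1$, and the three values $w^\circ_{0l}$ are distinct for $N\ge8$. Hence $\hat\kappa_h=\hat\lambda_h=0$, which proves the claim.

The implicit function theorem now gives $\gamma=\tau\Gamma=O(\tau\|b\|^2)$, continuous in $b$, such that every row of $w$ has the same sums $\sum w$ and $\sum\ell(w)$ as at $b=0$. The bound is uniform for $\rho\in I$. All rows of $w$ then have equal sums, and their normalizations have entropy $\log\Pi$.

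*The data.* Index all points by $1,\dots,n$, and let $J$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $Y_{ij}=C-2\log w_{ij}$ for $i\ne j$, and $Y_{ii}=0$. For large $C$, the matrix $-\frac12JYJ=\frac C2J+O(1)$ is positive definite on $\mathbf 1^\perp$. It is therefore the Gram matrix of points $a_i\in\mathbb R^{n-1}$ with $\|a_i-a_j\|^2=Y_{ij}$ (Schoenberg, 1935). This uses the invariance of t-SNE under a common shift of the squared distances, which was also exploited by Bergam et al. (2025).

With $\sigma_i=1$ we obtain $p_{j|i}=nw_{ij}/W$, which has entropy $\log\Pi$. No other bandwidth does, since the rows are not constant and the entropy is strictly increasing in $\sigma_i$. Finally, $p_{ij}=w_{ij}/W$. ∎

### B. Proof of Proposition 2

All estimates are uniform in $\rho\in I$ and in $T$. By (7), $b$ has zero row and column sums, and

$$
\|b\|=O(R^{-D-1}),\qquad\|\Gamma\|=O(R^{-2D-2}).\tag{8}
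$$

Let $W_0$ be the sum of $w^\circ$ over the ordered pairs inside both clusters, so that $W=W_0+2N^2\tau$. Let $G^\circ$ be the Gram matrix of $u^\circ$. Here $J$ is the centering projection of size $N$.

*Step 1: localization.* Since $p$ and $q$ both sum to one,

$$
F=\sum_{i\ne j}p_{ij}\Psi(q_{ij}/p_{ij}),\qquad\Psi(a)=a-1-\log a\ge0.
$$

At a configuration (6) with $u=u'=u^\circ$ and $r=1$, the ratio $q/p$ is $1+O(\tau)$ inside the clusters. Between the clusters it is $1+O(1/R)$, and $p=O(\tau)$. Hence $\inf F=O(R^{-4})$.

Now let $R\to\infty$ along configurations with $F\le R^{-3}$. Every affinity is at least a constant times $R^{-2}$, so all ratios $q/p$ tend to $1$. Thus $K=\lambda w(1+o(1))$ for every pair, where $\lambda=Z/W$ is bounded. Inside a cluster, this gives

$$
\lambda|x_i-x_j|^2=|u^\circ_i-u^\circ_j|^2+1-\lambda+o(1)\qquad(i\ne j).
$$

The centered Gram matrix $G$ of that cluster therefore satisfies

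$$
\lambda G=G^\circ+\tfrac{1-\lambda}2J+o(1).
$$

The left side has rank at most two. The main term on the right has the eigenvalue $(1-\lambda)/2$ with multiplicity at least $N-3\ge3$. Hence $\lambda\to1$ and $G-G^\circ\to0$. Each cluster thus approaches a congruent copy of $u^\circ$. For pairs in different clusters, we obtain $|x_i-x'_j|/R\to1$.

Reflect, if necessary, so that the first cluster has the orientation of $u^\circ$. Move the two centroids to $Rr>0$ and $0$. The orientation of the second cluster determines $s$, and the arguments of the first Fourier coefficients of the clusters determine $\phi$. This gives a unique representation (6) with $(u,u',r)-(u^\circ,u^\circ,1)\to0$. It proves (i) for any fixed radius of $\mathcal V$ that is small enough.

*Step 2: elimination of the shapes and the separation.* First let $s=1$. Put

$$
\zeta_h=e^{\mathrm i\phi_h}/R\quad(h=1,2),\qquad\Delta_{ij}=\tau+|r+\zeta_1u_i+\zeta_2u'_j|^2,
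$$

so that $1+|x_i-x'_j|^2=R^2\Delta_{ij}$. Let $\sum_{\rm in}$ run over the ordered pairs inside both clusters, and let $Z_{\rm in}=\sum_{\rm in}K$. Up to a constant independent of the configuration, $WF=\mathcal F(u,u')+\tau\mathcal G$, where

$$
\mathcal F=-\sum_{\rm in}w^\circ\log K+W_0\log Z_{\rm in},
$$

$$
\begin{aligned}
\mathcal G={}&-\sum_{\rm in}\Gamma\log K+2\sum_{i,j}(1+b_{ij})\log\Delta_{ij}+2N^2\log Z_{\rm in}\\
&+\frac{W_0+2N^2\tau}{\tau}\log\Big(1+\frac{2\tau}{Z_{\rm in}}\sum_{i,j}\Delta_{ij}^{-1}\Big).
\end{aligned}
$$

We now regard $\zeta\in\mathbb C^2$, $\tau$, $b$ and $\Gamma$ as independent parameters near zero. The function $\mathcal G$ is real analytic in all its arguments, including at $\tau=0$.

At $(u^\circ,u^\circ)$ we have $K=w^\circ$. There the gradient of $\mathcal F$ vanishes, and its second derivative in a direction is $W_0$ times the variance of the derivative of $\log K$ under the distribution $w^\circ/W_0$.

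If this variance is zero, the derivative of $|u_i-u_j|^2$ equals $\lambda(1+|u^\circ_i-u^\circ_j|^2)$ for a constant $\lambda$. Let $X\in\mathbb R^{N\times2}$ hold the coordinates of $u^\circ$, and let $\dot X$ be the direction in one cluster. Then

$$
\dot XX^\top+X\dot X^\top=\lambda(G^\circ+J/2).
$$

Evaluating this quadratic form at a nonzero vector orthogonal to $\mathbf 1$ and to the columns of $X$ gives $\lambda=0$. Since $X$ has rank two, $\dot X$ is then an infinitesimal rotation. The constraint $\operatorname{Im}\sum\omega^{-i}u_i=0$ forces $\dot X=0$. So the Hessian of $\mathcal F$ is positive definite.

At $u=u'=u^\circ$, with all parameters zero, $\mathcal G=2N^2(\log r^2+r^{-2})$ up to a constant. This has a nondegenerate minimum at $r=1$. The system

$$
\nabla_{u,u'}(\mathcal F+\tau\mathcal G)=0,\qquad\partial_r\mathcal G=0
$$

thus has an invertible block triangular Jacobian at the base point. It has a unique local solution, which is analytic in the parameters and satisfies $u=u'=u^\circ$ when $\tau=0$.

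Take $\mathcal V$ small and $\tau>0$ small. On $\mathcal V$, the Hessian of $\mathcal F+\tau\mathcal G$ has diagonal blocks bounded below by $cI$ and $c\tau$, and off-diagonal block $O(\tau)$. It is therefore positive definite, and the solution is the minimizer in $\mathcal V$. This proves (ii) for $s=1$.

The minimum has the form $\mathcal F(u^\circ,u^\circ)+\tau\mathcal W(\zeta,\tau,b,\Gamma)$ with $\mathcal W$ analytic. Differentiating the minimum gives

$$
\frac{\partial\mathcal W}{\partial b_{ij}}=2\log\Delta_{ij},\tag{9}
$$

evaluated at the solution. By continuity, (9) also holds at $\tau=0$.

The case $s=-1$ is described by the same functions, with $b_{ij}$ replaced by $b_{i,-j}$ and the second block of $\Gamma$ relabeled. In particular, (ii) holds for both orientations.

*Step 3: symmetry.* When $\Gamma=0$, the substitution

$$
u_i\mapsto\omega^{-1}u_{i+1},\qquad\zeta_1\mapsto\omega\zeta_1,\qquad b_{ij}\mapsto b_{i+1,j}
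$$

preserves the space of shapes, the point $u^\circ$, and the functions $\mathcal F$ and $\mathcal G$. Hence it preserves $\mathcal W$. The same holds for the second cluster.

Every monomial $\zeta_1^{a}\bar\zeta_1^{a'}\zeta_2^{c}\bar\zeta_2^{c'}$ in the expansion of $\mathcal W(\zeta,\tau,0,0)$ therefore has $a\equiv a'$ and $c\equiv c'$ modulo $N$. It either depends only on $|\zeta_1|$ and $|\zeta_2|$, or has degree at least $N$. On the torus $|\zeta_1|=|\zeta_2|=1/R$, with $\tau=R^{-2}$, it follows that

$$
\mathcal W(\zeta,\tau,0,0)=\text{const}+O(R^{-N}).\tag{10}
$$

This estimate and those below hold in every $C^l$ norm in $\phi$, because they concern convergent power series.

For $\alpha_1,\alpha_2\ge1$ with $|\alpha|\le D$, define

$$
\Lambda^\pm_\alpha(\zeta,\tau)=\sum_{i,j}\omega^{-\alpha_1i\mp\alpha_2j}\,\frac{\partial\mathcal W}{\partial b_{ij}}(\zeta,\tau,0,0).
$$

By the same symmetry, its monomials satisfy $a-a'\equiv\alpha_1$ and $c-c'\equiv\pm\alpha_2$. Since $\alpha_1,\alpha_2<N/2$, they have degree at least $|\alpha|$. Setting $\tau=0$ therefore changes $\Lambda_\alpha^\pm$ by only $O(R^{-|\alpha|-2})$.

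At $\tau=0$, formula (9) gives

$$
\Lambda^\pm_\alpha(\zeta,0)=2\sum_{i,j}\omega^{-\alpha_1i\mp\alpha_2j}\log\big|r+\rho\zeta_1\omega^i+\rho\zeta_2\omega^j\big|^2,
$$

where $r=1+O(|\zeta|)$ is analytic. Use the multipole expansion

$$
\log|r+A+B|^2=\log r^2+\sum_{\gamma\in\mathbb N^2\setminus\{0\}}\frac{(-1)^{|\gamma|-1}}{|\gamma|\,r^{|\gamma|}}\binom{|\gamma|}{\gamma_1}\big(A^{\gamma_1}B^{\gamma_2}+\bar A^{\gamma_1}\bar B^{\gamma_2}\big).
$$

Summation over $i,j$ keeps only the terms with $\gamma\equiv(\alpha_1,\pm\alpha_2)$ or $-\gamma\equiv(\alpha_1,\pm\alpha_2)$ modulo $N$. For the sign $+$, the only surviving term of degree at most $|\alpha|$ is $A^{\alpha_1}B^{\alpha_2}$. For the sign $-$, there is none. Thus

$$
R^{|\alpha|}\Lambda^+_\alpha=\nu_\alpha e^{\mathrm i\alpha\cdot\phi}+O(1/R),\qquad R^{|\alpha|}\Lambda^-_\alpha=O(1/R).\tag{11}
$$

*Step 4: conclusion.* Expand $\mathcal W$ to first order in $b$. By (8), the remainder is $O(\|b\|^2+\|\Gamma\|)=O(R^{-2D-2})$. The error in (10) is also $O(R^{-2D-2})$, since $N\ge2D+2$.

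By (7) and (11), the linear term is $R^{-2D-1}(T+O(1/R))$ for $s=1$, and $O(R^{-2D-2})$ for $s=-1$. The constant in (10) is the same for both orientations. Subtracting it and multiplying by $R^{2D+1}$ gives (iii). Continuity in $T$ follows from that of $b$ and $\Gamma$. ∎

### C. Proof of Proposition 3

Put $Y=\sin\psi-(1-\cos\phi_1)^d$ and

$$
U=(1-\cos\psi)^d+\epsilon\cos(4d\psi)\,Y^2.
$$

For $|\psi|\le\pi/(16d)$ both terms are nonnegative, and they vanish together only at the origin. For other $\psi$, the first term dominates if $\epsilon>0$ is small. Fix such an $\epsilon$. The origin is then the only zero of $U\ge0$. Let $\bar U>0$ be the mean of $U$, and put $T_0=U-\bar U$.

For $1\le l<M$, write $l=a+2dh$ with $0\le a,h<2d$, and put

$$
Q_l=\cos(4d\psi)\,\sin^a\phi_1\,\sin^h\psi.
$$

We check that $T_0$ and all $Q_l$ belong to $\mathcal T_D$. The harmonic $e^{\mathrm i(\kappa\phi_1+\lambda\psi)}$ has frequency $\alpha=(\kappa+\lambda,\lambda)$. Up to conjugation, the terms containing $\cos(4d\psi)$ have $|\kappa|\le2d$ and $2d+1\le\lambda\le6d-1$. Hence $\alpha_1,\alpha_2\ge1$ and $|\alpha|\le14d-2$. The other nonconstant terms have $\alpha=(\lambda,\lambda)$ with $1\le\lambda\le d$.

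Near the origin,

$$
\partial_\psi U=2\epsilon Y(1+o(1))+O(|\psi|^{2d-1}),\qquad\partial^2_\psi U(0)=2\epsilon.
$$

The local minimizer $\psi_0(\phi_1)$ over $\psi$ thus satisfies $Y=O(|\psi_0|^{2d-1})$, and so $\psi_0\sim2^{-d}\phi_1^{2d}$. Since $4d-2>2d$, we obtain

$$
U(\phi_1,\psi_0)\sim2^{-d-2d^2}\phi_1^M,\qquad Q_l(\phi_1,\psi_0)\sim2^{-dh}\phi_1^l.\tag{12}
$$

Choose a small box around the origin, and then a small neighborhood $\mathcal N$ of $T_0$ in $C^{M+1}$, so that every $S\in\mathcal N$ has the following properties.

- All global minimizers of $S$ lie in the box, and $\min S<-\bar U/2$.
- We have $\partial_\psi^2S>0$ on the box, and each section $\phi_1=\text{const}$ has an interior minimizer.
- The minimum $V_S(\phi_1)$ over the section satisfies $V_S^{(M)}>0$ throughout the box.

This is possible by (12) and the implicit function theorem, which also makes $S\mapsto V_S$ continuous into $C^M$. Put

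$$
\mathcal J(S)=\big(V_S^{(l)}(0)\big)_{l=1}^{M-1},\qquad T_c=T_0+\sum_lc_lQ_l.
$$

At $c=0$, the derivative of $V_{T_c}$ with respect to $c_l$ is $Q_l(\phi_1,\psi_0)$. By (12), the map $c\mapsto\mathcal J(T_c)$ vanishes at $0$ and has a triangular Jacobian there with nonzero diagonal. Let $c(\cdot)$ be its local inverse, defined on a closed ball of small radius $\varrho$. Set

$$
\mathcal B=\{T_{c(w)}:\|w\|\le\varrho\}\subset\mathcal N.
$$

By compactness, we can choose $\varepsilon_0<\bar U/2$ so small that every $S$ within $\varepsilon_0$ of some $T\in\mathcal B$ lies in $\mathcal N$ and satisfies $\|\mathcal J(S)-\mathcal J(T)\|\le\varrho/2$. The continuous map $w\mapsto\mathcal J(S_{T_{c(w)}})$ is then within $\varrho/2$ of the identity. By Brouwer's theorem, its image contains the closed ball of radius $\varrho/2$.

If $2m=M$, choose $T$ so that $\mathcal J(S_T)=0$. Otherwise, choose $T$ so that entry $2m$ of $\mathcal J(S_T)$ is $\varrho/2$ and all other entries vanish. For $V=V_{S_T}$, Taylor's formula gives

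$$
V(\phi_1)-V(0)=\mathbf 1_{\{2m<M\}}\frac{\varrho\,\phi_1^{2m}}{2\,(2m)!}+\frac{V^{(M)}(\tilde\phi)}{M!}\phi_1^M
$$

for some $\tilde\phi$ between $0$ and $\phi_1$. This is positive for $\phi_1\ne0$ and has order exactly $2m$. Both assertions follow. ∎

### D. Proof of Theorem 1

Take $d=\lfloor n/56\rfloor\ge2$ and $D=14d-2$. Then $N\ge28d\ge2D+2$ and $2m\le4d^2$. Let $\mathcal B$ and $\varepsilon_0$ be given by Proposition 3.

Fix $R$ so large that Propositions 1 and 2 apply to every $T\in\mathcal B$, with both errors in Proposition 2(iii) at most $\varepsilon_0$ in $C^{M+1}$. Apply Proposition 3 to the map $T\mapsto S_{+1}$, and take the data given by Proposition 1 for the resulting $T$.

(i) We have $\min S_{+1}<-\varepsilon_0\le\min S_{-1}$, and $S_{+1}$ has a unique minimizer. By Proposition 2, $F$ attains its infimum, and its minimizer $x^*$ is unique up to congruence.

(ii) The variables $(\phi_1,\psi,u,u',r)$, together with three parameters $\xi$ of rigid motions, are analytic coordinates near $x^*$. The function $F$ does not depend on $\xi$. Its Hessian in $(u,u',r)$ is positive definite, and the Schur complement in $\psi$ is a positive multiple of $\partial_\psi^2S_{+1}$. Hence its Hessian in the $2n-4$ variables $(\psi,u,u',r)$ is positive definite.

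The Morse lemma with parameters (Arnold et al., 1985) says that these variables can then be replaced by analytic coordinates $y$ in which $F$ is its minimum over them plus $\|y\|^2$. By Proposition 3(ii), that minimum is $F^*+\phi_1^{2m}a(\phi_1)$, with $a$ analytic and $a(0)>0$. Setting $t=\phi_1a(\phi_1)^{1/2m}$ gives (4).

(iii) By (4), we have $\|\nabla F\|\asymp|t|^{2m-1}+\|y\|$ near $x^*$. The KL inequality thus holds with $\theta=1-\frac1{2m}$. The points with $y=0$ rule out every smaller exponent.

For the lifted function, put $g_{ij}=|x_i-x_j|^2$. Its subgradients are

$$
\Big(\nabla f+\sum\lambda_{ij}\nabla g_{ij},\ \Big(\frac{p_{ij}}{1+z_{ij}}-\lambda_{ij}\Big)_{ij}\Big),
$$

where $\lambda_{ij}\ge0$, and $\lambda_{ij}=0$ if $z_{ij}>g_{ij}$. If some constraint is inactive, their norm is locally bounded below, because $p_{ij}>0$. If all constraints are active, then $\widehat F=F$. In that case the first component differs from $\nabla F$ by a bounded linear image of the second, and the second can be made zero. Hence $\operatorname{dist}(0,\partial\widehat F)\asymp\|\nabla F\|$, and the exponents agree. ∎

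### E. Proof of Theorem 2

The argument is a discrete form of the separation between slow and fast solutions of degenerate evolution equations (compare Ghisi et al., 2015).

Write $t_k,y_k$ for the coordinates of $x^k$, and put

$$
E_k=F(x^k)-F^*,\qquad\gamma_k=\|y_k\|+|t_k|^{2m-1}.
$$

While $x^k$ stays in a small fixed neighborhood of $x^*$, (3), (4) and the smoothness of $F$ give

$$
\|e^k\|\asymp\gamma_k,\qquad E_k-E_{k+1}\asymp\gamma_k^2,\qquad|t_{k+1}-t_k|\le C\gamma_k.\tag{13}
$$

By convexity, $t_k^{2m}-t_{k+1}^{2m}\le C|t_k|^{2m-1}\gamma_k$. Therefore

$$
\begin{aligned}
\|y_{k+1}\|^2&\le\|y_k\|^2+C|t_k|^{2m-1}\gamma_k-c\gamma_k^2\\
&\le\|y_k\|^2-\tfrac c2\gamma_k^2+C'|t_k|^{4m-2}.
\end{aligned}
$$

So there are $\lambda\in(0,1)$ and $C_1>0$ with

$$
\|y_{k+1}\|\le\lambda\|y_k\|+C_1|t_k|^{2m-1}.\tag{14}
$$

Put $B=2C_1/(1-\lambda)$ and $\mathcal R=\{\|y\|\le B|t|^{2m-1}\}$.

*Before entering $\mathcal R$.* Outside $\mathcal R$, (13) and (14) give $\|y_{k+1}\|\le\frac{1+\lambda}2\|y_k\|$ and $\|e^k\|\le C\|y_k\|$. The path has length at most $C\|y_0\|$ during this phase. If $c_0$ is small, then $|t_k|$ stays between $|t_0|/2$ and $2|t_0|$. Since $y_k$ decays geometrically, the sequence enters $\mathcal R$ after finitely many steps, with $t_k\ne0$.

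*Inside $\mathcal R$.* Here (13) gives $t_{k+1}=t_k(1+O(t_k^{2m-2}))$. For small $t_k$, (14) then yields

$$
\|y_{k+1}\|\le\tfrac{1+\lambda}2B|t_k|^{2m-1}\le B|t_{k+1}|^{2m-1}.
$$

Thus the sequence remains in $\mathcal R$, with $t_k\ne0$. Since $m\ge2$, we have

$$
E_k\asymp t_k^{2m},\qquad E_k-E_{k+1}\asymp E_k^{2-1/m}.\tag{15}
$$

By (13), (15) and the concavity of $E\mapsto E^{1/2m}$,

$$
\|e^k\|\le C(E_k-E_{k+1})E_k^{-1+1/2m}\le C'\big(E_k^{1/2m}-E_{k+1}^{1/2m}\big).\tag{16}
$$

The whole path therefore has length $O(|t_0|)$. By induction, it never leaves the neighborhood in which (13) holds, provided $x^0$ is close enough to $x^*$. It converges to some point $x^\infty$.

By (15) and the mean value theorem, the increments of $E_k^{-(1-1/m)}$ lie between two positive constants. Hence $E_k\asymp k^{-m/(m-1)}$, $|t_k|\asymp k^{-1/(2m-2)}$ and $x^\infty\in\mathcal M$.

Near $x^*$ we have $\mathcal M=\{t=0,\ y=0\}$. Together with (16), this gives

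$$
c|t_k|\le\operatorname{dist}(x^k,\mathcal M)\le\|x^k-x^\infty\|\le CE_k^{1/2m}\le C'|t_k|.\qquad\blacksquare
$$

### F. Proof of Theorem 3

On the curve $y=0$, $\xi=0$ we have $\operatorname{dist}(x,\mathcal M)\asymp|t|$ and $F-F^*=t^{2m}$. For a fixed large $C$ and all small $\varepsilon$, the conditions

$$
2\varepsilon<\operatorname{dist}(x^0,\mathcal M)<3\varepsilon,\qquad F(x^0)-F^*<C\varepsilon^{2m}
$$

therefore define a nonempty open set. For such a starting point, (3) gives $\sum_j\|e^j\|^2\le2C\varepsilon^{2m}/\mu_{\min}$.

Since $\beta_k\in[0,1]$, we have $\|x^{k+1}-x^k\|\le\|x^k-x^{k-1}\|+\|e^k\|$ for $k\ge1$. Also $x^1-x^0=e^0$. By the Cauchy–Schwarz inequality,

$$
\|x^k-x^0\|\le k\sum_{j<k}\|e^j\|\le k^{3/2}(2C/\mu_{\min})^{1/2}\varepsilon^m.
$$

The right side is at most $\varepsilon$ when $k\le c\,\varepsilon^{-2(m-1)/3}$, with $c=(\mu_{\min}/2C)^{1/3}$. For these $k$ we have $\operatorname{dist}(x^k,\mathcal M)>\varepsilon$. ∎
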